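# Closed-Loop Power Control and the Exact Privacy–Energy–Accuracy Tradeoff in Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Receiver noise can protect the users of wireless federated learning (FL), but the usual designs treat it as a Gaussian mechanism and optimize only its schedule. This paper determines what arbitrary designs can achieve. We show that a transmitter that reacts to the received signal can reproduce any finite pure differentially private mechanism to any accuracy, with the same $\epsilon$, with $\delta=0$, and at the Shannon limit of energy. We then find the minimax error of strongly convex FL under user-level privacy, including its leading constant, for every privacy level, energy budget, and dimension $d\ge2$. The converse covers all coded, biased, and fully interactive protocols. Finally, we prove that feedback is necessary, and we determine up to logarithmic factors how many feedback rounds a small battery requires.**

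***Index Terms*—Federated learning, differential privacy, channel noise, feedback, power control, minimax error.**

## I. Introduction

In federated learning (FL), a server trains a model from updates that users compute on their own data [1]. The updates can expose that data, so they are commonly randomized to satisfy differential privacy (DP) [2]. A wireless uplink randomizes them anyway, and several works shape the transmitted signal so that receiver noise supplies the guarantee [3]–[5].

Nguyen and Kim [6] pointed out that weak signals harm learning. They chose time-varying artificial noise jointly with the transmit power, minimizing $\delta$ under power and signal-to-noise ratio (SNR) constraints. In their design, as in [3], [4], the server sees the update plus Gaussian noise, so $\delta$ is never zero. This leaves a basic question open: what is the smallest learning error that *any* scheme can reach with a given privacy level and energy?

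For noiseless links, the order of the optimal error is known [7], also under a bit budget [8] and under full interaction [9], [10]. Sharp constants for vector means have been obtained within restricted classes. The PrivUnit randomizer [11] is optimal among unbiased non-interactive protocols [12], and [13] studies that class under a bit budget. General mechanisms can be compressed to nearly their mutual information, at the price of a larger $\epsilon$ [14]. A user here conveys only a few nats, so reliable channel coding does not carry these constants over to a noisy link.

This paper answers the question with a power control that tracks the realized privacy loss. There are three results.

1. The energy needed to implement a pure DP mechanism over a Gaussian link with feedback is exactly twice its Shannon capacity (Theorem 1).
2. The normalized minimax learning error of $N$ users is $(1+o(1))/(N\Gamma)$, where $\Gamma$ solves an explicit scalar problem (Theorem 2). The $o(1)$ term vanishes as $N\Gamma\to\infty$, uniformly in all parameters. To our knowledge, this constant is new for general protocols even without an energy constraint.
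3. If the energy can never exceed $\epsilon^2$, one transmission per user gives error of order $d/(N\epsilon^4)$. About $\epsilon^{-2}$ feedback rounds are necessary and sufficient to reach $d/(N\epsilon^2)$. Both statements hold up to logarithms (Theorem 3).

Our transmitter discretizes Föllmer's minimum-energy drift [15], [16]. Feedback was used to save energy in [17], and diffusions were used for channel simulation in [18]. Our stopping rule is related to privacy filters [19]. The converse follows the Fisher information method of [10], [20]. We add two ingredients: rare noise bursts that make the discretized drift purely private, and the use of a Möbius-invariant family [21] that makes the converse sharp in every dimension.

*Notation:* Logarithms are natural, $\|\cdot\|$ is the 2-norm, and $x_+=\max\{x,0\}$. The standard Gaussian measure is $\gamma$, and $\varphi_v$ is the density of $\mathcal N(0,vI)$. For a density $h$ with respect to a probability measure, $\mathrm{Ent}(h)=\mathbb E[h\ln h]$. The variable $U$ is one coordinate of a uniform unit vector in $\mathbb R^d$. We use the standard bounds $\mathbb Ee^{\lambda U}\le e^{\lambda^2/(2d)}$ and $\mathbb E|U|\ge(3d)^{-1/2}$.

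## II. System Model and Algorithm

There are $N$ users, whose data sets $\mathcal D_n$ are drawn independently from an unknown population $P$. The server seeks

$$w^\star=\operatorname*{argmin}_{w\in\mathcal W}F(w),\qquad F(w)=\mathbb E_{\mathcal D\sim P}f(w;\mathcal D),\tag{1}$$

where $\mathcal W\subset\mathbb R^d$ is closed and convex and $d\ge2$.

A *protocol* has finitely many slots. In each slot the server chooses one user and a block length, based on the past and on public randomness. The user sends a vector that may depend on its data, its independent private randomness, and everything the server has seen. The channel adds Gaussian noise with a known, possibly time-varying variance. After dividing by the noise standard deviation, the server receives

$$y_s=x_s+n_s,\qquad n_s\sim\mathcal N(0,I).$$

For all data sets, each user must satisfy

$$\mathbb E\sum_{s}\|x_s\|^2\le\mathcal E,\tag{2}$$

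where the sum runs over that user's slots. Thus $\mathcal E$ is energy in units of the noise variance, and artificial noise counts against it. The *transcript* $\tau$ consists of the public randomness and all received vectors. The server follows the protocol, including truthful feedback, but may analyze $\tau$ in any way.

Algorithm 1 is specified by target densities $\{h_z\}$ with respect to $\gamma$, one for each input $z$. Define

$$H_z(t,y)=\int h_z(y+\sqrt{1-t}\,g)\,d\gamma(g),\qquad u_z=\nabla_y\ln H_z,$$

and, for a number of slots $B$,

$$q_x(y)=(1-B^{-2})\varphi_1(y-x)+B^{-2}\varphi_2(y).$$

In Step 4, a user rounds its subgradient, whose norm is at most $G$, to a unit vector $z$. If the subgradient is zero, any direction is used. Steps 5–10 form the *link procedure*, which steers the server's running sum $Y_b$ toward the law $h_z\gamma$. The scalar $\Lambda_b$ is the log-likelihood ratio of the received signals against the input $x=0$. Once it leaves an interval $\mathcal I$, Step 7 switches the signal off for good. The burst in Step 8 prevents any single observation from moving $\Lambda_b$ far.

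**Algorithm 1** Private FL with closed-loop power control

```
Require: K, T = N/K, B, {h_z}, interval I, decoding gain β
Output: w_{T+1}
 1: Choose w_1 in W
 2: for t = 1, ..., T do
 3:   for each of K users not selected before do
 4:     g = subgradient at w_t;  z = ±g/‖g‖ with probability (1 ± ‖g‖/G)/2
 5:     Y_0 = 0,  Λ_0 = 0
 6:     for b = 1, ..., B do
 7:       x_b = u_z((b−1)/B, Y_{b−1})/√B if Λ_{b−1} ∈ I, and x_b = 0 otherwise
 8:       Send a N(0,I) burst with probability 1/B², and x_b otherwise
 9:       Server returns y_b;  Y_b = Y_{b−1} + y_b/√B;
            Λ_b = Λ_{b−1} + ln( q_{x_b}(y_b) / q_0(y_b) )
10:     end for
11:     Decode ĝ = β G Y_B/‖Y_B‖
12:   end for
13:   w_{t+1} = projection onto W of  w_t − (average of the ĝ)/(μt)
14: end for
```

## III. Joint Privacy and Transmit Energy Optimization

We first characterize the link procedure and then optimize its target.

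***Definition* 1.** Two collections of data sets are *record-level neighbors* if they differ in one data point. They are *user-level neighbors* if they differ in one user's data set.

***Definition* 2.** A protocol is $(\epsilon,\delta)$-DP if its transcripts $\tau,\tau'$ on any two neighbors satisfy $\Pr[\tau\in\mathcal S]\le e^\epsilon\Pr[\tau'\in\mathcal S]+\delta$ for every event $\mathcal S$.

We take $\epsilon>0$ throughout. User-level DP implies record-level DP, and the two agree when each user has one data point.

Call a family $\{h_z\}$ *regular* if, uniformly in $z$, it is bounded below by a positive constant and has bounded derivatives of orders 0 through 3.

***Lemma* 1.** Let $\{h_z\}$ be regular, in any dimension. Let $\epsilon'<\epsilon$ and $\zeta=(\epsilon-\epsilon')/4$. Consider either of two cases.

(a) All $h_z$ take values in one interval $[c,e^{\epsilon'}c]$, any two inputs are neighbors, and $\mathcal I=[\ln c-\zeta,\ \ln c+\epsilon'+\zeta]$.

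(b) There are finitely many inputs, and $h_z\le e^{\epsilon'}h_{z'}$ for neighbors. Step 7 instead tests whether $|\Lambda_{b-1}(z')-\Lambda_{b-1}(z'')|\le\epsilon'+\zeta$ for all neighbors $z',z''$. Here $\Lambda(z')$ is computed from the received signals as if the input were $z'$.

Then the link procedure is $(\epsilon,0)$-DP for all large $B$. As $B\to\infty$, uniformly in $z$, the law of $Y_B$ tends to $h_z\gamma$ in total variation and the expected energy tends to $2\,\mathrm{Ent}(h_z)$. The energy of the bursts tends to zero.

The bursts cannot be dropped, because Gaussians with different means have an unbounded likelihood ratio. Case (b) gives the following result, which holds for either neighbor relation.

***Theorem* 1.** Let $\mathcal M$ be an $(\epsilon,0)$-DP mechanism for one user, with finite input and output sets and Shannon capacity $\mathrm{Cap}(\mathcal M)$. For every $\eta>0$, some $(\epsilon,0)$-DP protocol with energy at most $2\,\mathrm{Cap}(\mathcal M)+\eta$ lets the server reproduce $\mathcal M$ within total variation $\eta$ on every input. No fixed budget below $2\,\mathrm{Cap}(\mathcal M)$ achieves every accuracy $\eta$, even without privacy.

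Lemma 1 and Theorem 1 are proved in Appendix A.

For gradients we use targets $h_z(y)=h(\langle y,z\rangle/\|y\|)$. A *profile* is a positive function $h$ on $[-1,1]$ with $\mathbb Eh(U)=1$ and $\sup h\le e^\epsilon\inf h$. Its correlation with the input is $m(h)=\mathbb E[Uh(U)]$. A public coin may select among finitely many profiles $h_j$, with probabilities $p_j$. The design problem is

$$\Gamma(\epsilon,\mathcal E)=\sup_{\{p_j,h_j\}}\ \sum_jp_j\,m(h_j)^2\quad\text{subject to}\quad\sum_j2p_j\,\mathrm{Ent}(h_j)\le\mathcal E.\tag{3}$$

By construction, $\Gamma$ is concave and nondecreasing in $\mathcal E$. A one-parameter family solves (3).

***Proposition* 1.** For $\lambda\in(0,\infty]$, let $\alpha_\lambda$ solve

$$e^\epsilon\,\mathbb E(U-\alpha_\lambda-\epsilon/\lambda)_+=\mathbb E(\alpha_\lambda-U)_+,\tag{4}$$

and define the profiles

$$h_\lambda(u)\propto\exp\big(\min\{\epsilon,\lambda(u-\alpha_\lambda)_+\}\big),\qquad h_0=1.$$

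Then $\Gamma(\epsilon,\cdot)$ is the least concave nondecreasing function above the points $(2\,\mathrm{Ent}(h_\lambda),m(h_\lambda)^2)$, $0\le\lambda\le\infty$. It attains its maximum $\alpha_\infty^2$ exactly when

$$\mathcal E\ge\mathcal E_{\rm sat}:=2\,\mathrm{Ent}(h_\infty),$$

and $\mathcal E_{\rm sat}\le\min\{2\epsilon,\epsilon^2/4\}$ in every dimension.

The proof is in Appendix B. Energy determines the slope $\lambda$ of the profile, and privacy determines where it is clipped. The two-level endpoint $h_\infty$ is optimized PrivUnit [11], [12].

## IV. Convergence Analysis and Converse

From here on, privacy is at the user level.

**Assumption 1.** Each $f(\cdot;\mathcal D)$ is convex, with subgradients of norm at most $G$ on $\mathcal W$.

**Assumption 2.** $F$ is $\mu$-strongly convex on $\mathcal W$.

The normalized minimax error is

$$\mathrm{Err}=\frac{\mu^2}{G^2}\ \sup_{\mathcal W,f}\ \inf\ \sup_P\ \mathbb E\|\widehat w-w^\star\|^2.$$

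The suprema respect both assumptions. The infimum is over all $(\epsilon,\delta)$-DP protocols satisfying (2) and all estimates $\widehat w(\tau)$.

We need three intermediate bounds. The first is the usual stochastic approximation recursion [22].

***Lemma* 2.** Suppose that each decoded $\widehat g$ is conditionally unbiased for the user's subgradient and has second moment at most $G^2V$. Then

$$\mathbb E\|w_{T+1}-w^\star\|^2\le\frac{G^2(V+K-1)}{\mu^2N}.$$

For the converse, let user $n$ hold a unit vector $z_n$ drawn from the spherical Cauchy law $P_a$ [21], where $\|a\|<1$. Its density with respect to the uniform law, and an associated map, are

$$p_a(z)=\Big(\frac{1-\|a\|^2}{\|z-a\|^2}\Big)^{d-1},\qquad\Phi_a(z)=\frac{1-\|a\|^2}{\|z-a\|^2}(z-a)-a.$$

Put $\theta(a)=\mathbb E_az_n$ and $v_n=\mathbb E_a[\Phi_a(z_n)\mid\tau]$.

***Lemma* 3.** For every $a$, every $(\epsilon,\delta)$-DP protocol satisfying (2) has

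$$\sum_n\mathbb E_a\|v_n\|^2\le N\big(\Gamma(\epsilon,\mathcal E)+4\sqrt\delta\big).$$

Moreover, $\mathbb E_a\|v_n\|^2\le2I(z_n;\tau)/d$ and $\sum_nI(z_n;\tau)\le N\mathcal E/2$, where $I(\cdot\,;\cdot)$ is mutual information.

***Lemma* 4.** Let $0<r\le1/2$, and suppose that $\sum_n\mathbb E_a\|v_n\|^2\le J$ whenever $\|a\|\le r$. Then $\|\theta(a)\|\le2r$ for those $a$, and every estimator satisfies

$$\sup_{\|a\|\le r}\mathbb E_a\|\widehat\theta-\theta(a)\|^2\ge\frac{(1-2r^2)^2(1-r^2)^2}{J+6/r^2}.$$

Lemmas 2–4 are proved in Appendices C and D. Together they give the main result.

***Theorem* 2.** Let $d\ge2$, $\epsilon,\mathcal E>0$, and $\delta\ge0$. Put $\Gamma=\Gamma(\epsilon,\mathcal E)$ and $J=N(\Gamma+4\sqrt\delta)$. Then

$$\frac{1-13J^{-1/3}}{J}\ \le\ \mathrm{Err}\ \le\ \frac1{N\Gamma}.\tag{5}$$

Algorithm 1 approaches the upper bound with $\delta=0$. The lower bound holds already for quadratic losses.

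*Proof.* Take a nearly optimal mixture in (3). Regularize its targets as in Appendix A, which leaves slack in both $\epsilon$ and $\mathcal E$. By Lemma 1(a), the link is $(\epsilon,0)$-DP and satisfies (2) for large $B$. Each user runs the link once, so the whole transcript is $(\epsilon,0)$-DP.

The link commutes with orthogonal maps. Under profile $j$ we therefore have $\mathbb E[Y_B/\|Y_B\|\mid z]=m_j'z$ exactly, with $m_j'$ as close to $m(h_j)$ as desired. Put $\Gamma'=\sum_jp_jm_j'^2$, and decode with gain $\beta=m_j'/\Gamma'$. Then $\widehat g$ is unbiased and has second moment $G^2/\Gamma'$. Lemma 2 with $K=1$ gives the upper bound as $\Gamma'\to\Gamma$.

For the lower bound, let $G'=G/(1+2r)$ and $f(w;z)=\frac\mu2\|w\|^2-G'\langle w,z\rangle$. Let $\mathcal W$ be the ball of radius $2rG'/\mu$. Both assumptions hold, and $w^\star=G'\theta(a)/\mu$ for $\|a\|\le r$. Lemmas 3 and 4 give

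$$\mathrm{Err}\ge\frac{(1-2r^2)^2(1-r^2)^2}{(1+2r)^2(J+6/r^2)}.\tag{6}$$

If $J<8$, the lower bound in (5) is trivial. Otherwise take $r=J^{-1/3}$. The right side of (6) is then at least $(1-6r^2-10r)/J\ge(1-13r)/J$. ∎

For $\delta=0$, the two sides of (5) agree to leading order whenever the error is small, even if $d$ and $\epsilon$ grow with $N$. Energy beyond $\mathcal E_{\rm sat}$ has no leading-order benefit. By Lemma 2, selecting $K=o(1/\Gamma)$ users per iteration preserves the constant. The same argument with $r^2=J^{-1/2}$ places the minimax error of mean estimation on the unit ball between $(1-12J^{-1/2})/J$ and $1/(N\Gamma)$.

In high dimension it suffices to send the gradient direction times a scalar gain. To see this, replace each target by its conditional expectation given $\langle y,z\rangle$. This preserves its bounds, does not increase its entropy, and makes $u_z$ parallel to $z$. Under the new target,

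$$\mathbb EY=m(h)\,\mathbb E_\gamma\|y\|\;z,\qquad\mathbb E\|Y\|^2\le d-1+e^\epsilon.$$

These moments are the limits of those of $Y_B$, because its likelihood ratio is bounded. Since $(\mathbb E_\gamma\|y\|)^2\ge d-1$, linear decoding loses a factor of at most $1+e^\epsilon/(d-1)$.

It remains to ask how much feedback is needed. We allow each user at most $R$ slots, each of unlimited length.

***Theorem* 3.** Let $\delta=0$ and $\epsilon\le1$. There are absolute constants $c,C>0$ with the following properties.

(a) Suppose that $\mathcal E\le1/2$ and that $\sum_s\|x_s\|^2\le\mathcal E$ must hold almost surely. With $\psi(x)=\min\{\mathcal E,\epsilon^2,x\mathcal E\epsilon^2\}$,

$$c\min\Big\{1,\frac{d}{N\,\psi(R\ln^2(e/\epsilon))}\Big\}\le\mathrm{Err}\le\frac{C\,d}{N\,\psi(R/\ln^2(10R))}.$$

(b) Suppose that $R=1$ and that only the average constraint (2) is imposed, with $\mathcal E=\epsilon^2$. Then

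$$\mathrm{Err}\ge c\min\Big\{1,\frac{d\ln(e/\epsilon)}{N\epsilon^2}\Big\}.$$

The proof is in Appendix E. In (a), the penalties for privacy and energy multiply when $R=1$. With enough feedback only the larger penalty remains, and this takes $1/\max\{\mathcal E,\epsilon^2\}$ rounds, up to logarithms.

For comparison with (b), the profile $1+\tanh(\epsilon/2)\operatorname{sign}(u)$ shows that $\alpha_\infty^2\ge\tanh^2(\epsilon/2)/(3d)$. Theorem 2 therefore gives error $O(d/(N\epsilon^2))$ at the same energy. Thus omitting feedback loses an unbounded factor even under (2).

## V. Numerical Evaluation

We evaluate the formulas as $d\to\infty$, where $\sqrt d\,U$ becomes Gaussian. No training experiments are reported.

The benchmark sends a unit vector through Gaussian noise with any fixed schedule of power $\rho$, artificial variance $\sigma_t^2$, and channel variance $\xi_t^2$, as in [6]. Its accumulated SNR is $s=\sum_t\rho/(\sigma_t^2+\xi_t^2)$. Linear decoding gives $V=1+d/s$, so $s$ is the counterpart of $d\Gamma$. We take the largest $s$ allowed by the exact Gaussian privacy condition [23] at sensitivity $2\sqrt s$.

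| $\epsilon$ | Benchmark $\delta$ | Benchmark $s$ | Optimal $d\Gamma$ at $\delta=0$ | $\mathcal E_{\rm sat}$ |
|---|---|---|---|---|
| 1 | $10^{-5}$ | 0.018 | 0.158 | 0.25 |
| 10 | $10^{-3}$ | 1.5 | 10.6 | 13.3 |

The error bound falls by a factor of about 7 to 9, and $\delta$ disappears. This is the accuracy of PrivUnit on a noiseless link. Sending the PrivUnit vector uncoded would need $\mathcal E\gg d$ to retain it, whereas Algorithm 1 needs the constant in the last column.

## VI. Conclusion

With feedback, receiver noise can supply almost all the randomness of a pure DP mechanism at the least possible energy. This yields the sharp minimax error of strongly convex wireless FL under user-level privacy.

The results assume orthogonal links and truthful feedback, and the sharp constant is approached as the number of slots grows. The sharp learning constant remains open at fixed bandwidth, and under record-level privacy with many data points per user. The logarithmic gap in Theorem 3(a) also remains.

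## Appendix A: Proofs of Lemma 1 and Theorem 1

*Privacy.* The vector $x_b$ is determined by $z$ and the earlier received signals. Hence $(y_1,\dots,y_B)$ has density $e^{\Lambda_B}$ with respect to $q_0^{\otimes B}$. Regularity makes $u_z$ bounded and Lipschitz in $(t,y)$, uniformly in $z$. In particular, $\|x_b\|=O(B^{-1/2})$. Put

$$\ell=\langle x,y\rangle-\tfrac12\|x\|^2,\qquad\chi(y)=\frac{(1-B^{-2})\varphi_1(y)}{q_0(y)}\le\min\{1,\,2^{d/2}B^2e^{-\|y\|^2/4}\}.$$

Then

$$q_x(y)/q_0(y)=1+\chi(y)(e^\ell-1).\tag{7}$$

For $\|y\|\le B^{1/4}$ we have $\ell=O(B^{-1/4})$. For larger $y$ and $\|x\|\le1$, the last term in (7) has modulus at most $2^{d/2}B^2e^{\|y\|-\|y\|^2/4}$. So (7) tends to 1 uniformly in $y$, and for large $B$ every increment of $\Lambda$ has modulus at most $\zeta$.

After the test in Step 7 fails, the increments are zero. In case (a), it follows that $\Lambda_B$ always lies in a fixed interval of length $\epsilon'+4\zeta=\epsilon$. In case (b), neighboring values differ by at most $\epsilon'+3\zeta$. Both give $(\epsilon,0)$-DP.

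*Output law.* Work under $q_0^{\otimes B}$. There is a coupling with a Brownian motion $W$ such that, with probability at least $1-1/B$, $Y_b=W_{b/B}$ for all $b$. By Itô's formula,

$$\ln H_z(t,W_t)=\int_0^t\langle u_z,dW\rangle-\frac12\int_0^t\|u_z\|^2ds.\tag{8}$$

First ignore the test in Step 7. The partial sums of the terms $\ell_b$ are Riemann sums for (8). By the Lipschitz bound, Itô's isometry, and Doob's inequality, their largest error is $O(B^{-1/2})$ in $L^2$.

With probability tending to one, all $\|y_b\|\le B^{1/4}$. On this event, (7) shows that the $b$th increment of $\Lambda$ differs from $\ell_b$ by at most $1-\chi(y_b)$. Also, $\mathbb E\sum_b(1-\chi(y_b))=1/B$. Therefore

$$\max_b|\Lambda_b-\ln H_z(b/B,W_{b/B})|\to0$$

in probability, uniformly in $z$.

The functions $H_z$ inherit the inequalities assumed for $h_z$. Thus, with probability tending to one, the test never fails, and $e^{\Lambda_B}-h_z(W_1)\to0$ in probability for the actual procedure. Both variables have mean one and $h_z$ is bounded, so

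$$\mathbb E|e^{\Lambda_B}-h_z(W_1)|=2\,\mathbb E\big(h_z(W_1)-e^{\Lambda_B}\big)_+\to0.\tag{9}$$

This gives convergence in total variation.

*Energy.* The sum $\sum_b\|x_b\|^2$ is uniformly bounded and approaches $\int_0^1\|u_z\|^2dt$ in probability. By (9), its mean under input $z$ tends to

$$\mathbb E\Big[h_z(W_1)\int_0^1\|u_z\|^2dt\Big].$$

Under the measure weighted by $h_z(W_1)$, Girsanov's theorem makes $W-\int u_z\,dt$ a Brownian motion. Averaging (8) at $t=1$ under that measure shows that the limit is $2\,\mathrm{Ent}(h_z)$. The bursts cost $d/B$. This proves Lemma 1. ∎

*Regularization.* Given uniformly bounded densities $h_z$ and $\eta\in(0,1)$, define

$$\tilde h_z(y)=\eta+(1-\eta)\int h_z\big(\sqrt{1-\eta^2}\,y+\eta g\big)\,d\gamma(g).$$

This family is regular and keeps any orthogonal symmetry. Jensen's inequality gives $\mathrm{Ent}(\tilde h_z)\le(1-\eta)\mathrm{Ent}(h_z)$, and $\tilde h_z\to h_z$ in $L^1(\gamma)$ as $\eta\to0$. Since the densities are bounded and $\eta>0$, a ratio bound $e^\epsilon$ improves to $e^{\epsilon'}$ for some $\epsilon'<\epsilon$.

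*Proof of Theorem 1.* Let $\nu$ be the capacity-achieving output law, so that $\mathrm{KL}(\mathcal M(z)\|\nu)\le\mathrm{Cap}(\mathcal M)$ for all $z$. Partition $\mathbb R$ into intervals of Gaussian mass $\nu(j)$, and set $h_z=\Pr[\mathcal M(z)=j]/\nu(j)$ on interval $j$. Then $\mathrm{Ent}(h_z)\le\mathrm{Cap}(\mathcal M)$. Regularize, apply Lemma 1(b), and let the server output the index of the interval containing $Y_B$.

Conversely, let $Q$ be the transcript law when all users are silent. Convexity in the private randomness and the chain rule give

$$I(\text{data};\tau)\le\mathbb E\,\mathrm{KL}(P_{\tau\mid\text{data}}\|Q)\le\tfrac12\,\mathbb E\sum_s\|x_s\|^2.\tag{10}$$

Apply (10) to a capacity-achieving input. Mutual information is continuous on finite alphabets, so letting $\eta\to0$ gives $\mathcal E\ge2\,\mathrm{Cap}(\mathcal M)$. ∎

## Appendix B: Proof of Proposition 1

If $\epsilon/\lambda\le2$, the difference of the two sides of (4) is strictly monotone in $\alpha_\lambda$ and changes sign. Its root is therefore unique and continuous in $\epsilon/\lambda$. If $\epsilon/\lambda\ge2$, both sides vanish at a solution, and $h_\lambda\propto e^{\lambda u}$. Hence $m(h_\lambda)$ and $\mathrm{Ent}(h_\lambda)$ are continuous on $[0,\infty]$.

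Let $\bar U$ be $U$ clipped to $[\alpha_\lambda,\alpha_\lambda+\epsilon/\lambda]$. For any profile $h$ with $c=\inf h$,

$$\mathbb E[h\,(U-\bar U)]\le c\big(e^\epsilon\,\mathbb E(U-\alpha_\lambda-\epsilon/\lambda)_+-\mathbb E(\alpha_\lambda-U)_+\big)=0,\tag{11}$$

with equality for $h_\lambda$. For finite $\lambda$, the Gibbs variational inequality then gives

$$\lambda m(h)-\mathrm{Ent}(h)\le\lambda\,\mathbb E[h\bar U]-\mathrm{Ent}(h)\le\ln\mathbb Ee^{\lambda\bar U},$$

again with equality for $h_\lambda$. So $h_\lambda$ maximizes $m$ among profiles with its entropy. For $\lambda=\infty$, (11) says that $m(h)\le\alpha_\infty$, with equality only for $h_\infty$.

By reflection we may assume $m(h)\ge0$. If $\mathrm{Ent}(h)\ge\mathrm{Ent}(h_\infty)$, replace $h$ by $h_\infty$. Otherwise replace it by an $h_\lambda$ of equal entropy. Neither replacement worsens (3), which proves the envelope formula. The curve is compact, so the supremum in (3) is attained. It equals $\alpha_\infty^2$ only if $h_\infty$ has all the weight.

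Finally, $\ln h_\infty\le\epsilon$ gives $\mathrm{Ent}(h_\infty)\le\epsilon$. Hoeffding's lemma under the measure weighted by $h_\infty$ gives

$$1=\mathbb E[h_\infty e^{-\ln h_\infty}]\le e^{-\mathrm{Ent}(h_\infty)+\epsilon^2/8}.\qquad∎$$

## Appendix C: Proof of Lemma 2

The averaged estimate has a conditional mean $g_t\in\partial F(w_t)$ and second moment at most $M=G^2(V+K-1)/K$. Strong convexity and the optimality of $w^\star$ give $\langle g_t,w_t-w^\star\rangle\ge\mu\|w_t-w^\star\|^2$. Projection is nonexpansive, so $e_t=\mathbb E\|w_t-w^\star\|^2$ satisfies

$$e_{t+1}\le(1-2/t)e_t+M/(\mu^2t^2).$$

Thus $e_2\le M/\mu^2$. Since $\frac{t-2}{t(t-1)}+\frac1{t^2}\le\frac1t$ for $t\ge2$, induction gives $e_{T+1}\le M/(\mu^2T)$. ∎

## Appendix D: Proofs of Lemmas 3 and 4

The map $\Phi_a$ is an inversion followed by a translation, and direct expansion gives $\|\Phi_a(z)\|=1$ for unit $z$. It is therefore a conformal bijection of the sphere, with Jacobian $p_a$. Hence $\Phi_a(z_n)$ is uniform under $P_a$.

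*Proof of Lemma 3.* Given the data, the density of $\tau$ with respect to the silent law $Q$ is $\prod_nL_n(\tau,z_n)$, where

$$L_n(\tau,z_n)=\mathbb E\exp\sum_s\big(\langle x_s,y_s\rangle-\tfrac12\|x_s\|^2\big).$$

The sum is over user $n$'s slots, and the expectation is over its private randomness with $\tau$ fixed. Each factor is positive and bounded in $z_n$. The factorization shows that the $z_n$ are independent given $\tau$.

Let $k_n$ be the posterior density of $\Phi_a(z_n)$ with respect to the uniform law. Write $\mathbb E_Z$ for averages over independent uniform $Z,Z'$ with $\tau$ fixed. Then $v_n=\mathbb E_Z[Zk_n(Z)]$ and $I(z_n;\tau)=\mathbb E\,\mathrm{Ent}(k_n)$. Posterior independence and (10) give

$$\sum_n\mathbb E\,\mathrm{Ent}(k_n)=I(z_1,\dots,z_N;\tau)\le N\mathcal E/2.\tag{12}$$

The Gibbs inequality gives $\lambda\|v_n\|\le\mathrm{Ent}(k_n)+\lambda^2/(2d)$ for all $\lambda>0$. Thus $\|v_n\|^2\le2\,\mathrm{Ent}(k_n)/d$, which proves the last two claims.

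For the first claim, put $\Delta_n=\mathbb E_Z(k_n(Z)-e^\epsilon k_n(Z'))_+$. DP says that neighboring transcript densities satisfy $\int(p-e^\epsilon p')_+\le\delta$. Averaging this over the data gives $\mathbb E\Delta_n\le\delta$.

Fix $\tau$. By continuity, there is $c\in(0,1]$ with

$$\mathbb E_Z(c-k_n)_+=\mathbb E_Z(k_n-e^\epsilon c)_+=:b.$$

Let $\tilde k$ be $k_n$ clipped to $[c,e^\epsilon c]$. It is a density at $L^1$ distance $2b$ from $k_n$. We have $b\le\Pr[k_n(Z)<c]$ and $\Delta_n\ge b\Pr[k_n(Z)<c]$, so $b\le\sqrt{\Delta_n}$. Convexity of $x\ln x$ gives

$$\mathrm{Ent}(k_n)-\mathrm{Ent}(\tilde k)\ge\mathbb E_Z[(k_n-\tilde k)\ln\tilde k]=b\epsilon\ge0.$$

Let $\tilde v=\mathbb E_Z[Z\tilde k]$. Conditioning $\tilde k$ on the coordinate of $Z$ along $\tilde v$ produces a profile with $m=\|\tilde v\|$ and no larger entropy. Both $v_n$ and $\tilde v$ lie in the unit ball, and they differ by at most $2b$. Therefore

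$$\|v_n\|^2\le\|\tilde v\|^2+4b\le\Gamma\big(\epsilon,2\,\mathrm{Ent}(k_n)\big)+4\sqrt{\Delta_n}.$$

Average over $\tau$ and $n$, and use concavity, monotonicity, and (12). ∎

*Proof of Lemma 4.* Differentiation gives

$$\nabla_a\ln p_a(z)=\kappa_a\Phi_a(z),\qquad\kappa_a=\frac{2(d-1)}{1-\|a\|^2}.$$

The score of $\tau$ is thus $\kappa_a\sum_nv_n$. For $n\ne n'$, posterior independence gives

$$\mathbb E\langle v_n,v_{n'}\rangle=\mathbb E\langle\Phi_a(z_n),\Phi_a(z_{n'})\rangle=0.$$

So the score has second moment at most $\kappa_a^2J$.

With $s=\langle a,z\rangle$, expansion gives

$$1-\langle z,\Phi_a(z)\rangle=\frac{2(\|a\|^2-s^2)}{1-2s+\|a\|^2}\le2\|a\|^2,$$

where the inequality is equivalent to $(s-\|a\|^2)^2\ge0$. Hence $\|z-\Phi_a(z)\|\le2r$, which implies $\|\theta(a)\|\le2r$. Also,

$$\operatorname{div}\theta(a)=\kappa_a\,\mathbb E_a\langle z,\Phi_a(z)\rangle\ge2(d-1)(1-2r^2).$$

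We finish with the van Trees argument [24]. Give $a$ the prior $\pi(a)\propto(1-\|a\|^2/r^2)_+^2$. Polar integration gives

$$\mathbb E\|\nabla\ln\pi\|^2=\frac{2d(d+4)}{r^2}\le\frac{24(d-1)^2}{r^2}.$$

We may assume $\|\widehat\theta\|\le1$. The transcript density is smooth in $a$ with bounded score, and $\pi$ vanishes on the boundary. Integration by parts therefore gives

$$\mathbb E\Big\langle\widehat\theta-\theta(a),\ \nabla\ln\pi+\kappa_a\sum_nv_n\Big\rangle=\mathbb E\operatorname{div}\theta(a).$$

The score has mean zero given $a$. By Cauchy–Schwarz,

$$\mathbb E\|\widehat\theta-\theta(a)\|^2\ge\frac{(1-2r^2)^2}{J/(1-r^2)^2+6/r^2},$$

which implies the claim. ∎

## Appendix E: Proof of Theorem 3

Lemma 4 with $r=1/2$, used as in (6), and Lemma 3 show the following. If $\sum_nI(z_n;\tau)\le Ni$ for all admissible protocols and all $a$, then $\mathrm{Err}\ge c\min\{1,d/(Ni)\}$.

By convexity, $I(z_n;\tau)$ is at most the largest KL divergence between two transcript laws that differ only in $z_n$. That divergence is a sum of expected conditional divergences over user $n$'s slots. In such a slot, let $p,p'$ be the two densities of the received vector given the past, and put $\ell=\ln(p/p')$. Each density is an input law convolved with $\varphi_1$.

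*Lower bound in (a).* The transcript prefixes before and after the slot are both $(\epsilon,0)$-DP. So $|\ell|\le2\epsilon$ everywhere, for almost every past.

Restrict $\ell$ to a line parametrized at unit speed. Its $k$th derivative at any point is the difference of the $k$th cumulants of two laws on $[-\sqrt{\mathcal E},\sqrt{\mathcal E}]$. For such a law and complex $|s|\le1/(3\sqrt{\mathcal E})$, we have $|\mathbb Ee^{sX}-1|<0.4$, and hence $|\ln\mathbb Ee^{sX}|\le1$. Cauchy's estimate gives

$$\|\ell^{(k)}\|_\infty\le2\,k!\,(3\sqrt{\mathcal E})^k.$$

Kolmogorov's inequality [25] states that, on $\mathbb R$ and for $k\ge2$,

$$\|\ell'\|_\infty\le\tfrac\pi2\|\ell\|_\infty^{1-1/k}\|\ell^{(k)}\|_\infty^{1/k}.$$

Taking $k=\lceil\ln(1/\epsilon)\rceil+2$ yields $\|\nabla\ell\|\le26k\epsilon\sqrt{\mathcal E}$ everywhere, whatever the block length.

The Hessian of $-\ln p'$ is $I$ minus a posterior covariance of the input, so it is at least $(1-\mathcal E)I\succeq I/2$. For a density with this property, the Bakry–Émery inequality [26] states that $\mathrm{KL}(p\|p')\le\mathbb E_p\|\nabla\ell\|^2$. Summing over the slots gives

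$$I(z_n;\tau)=O\big(R\mathcal E\epsilon^2\ln^2(e/\epsilon)\big).$$

Privacy alone gives $I(z_n;\tau)\le\epsilon(e^\epsilon-1)\le2\epsilon^2$, and Lemma 3 gives $\sum_nI(z_n;\tau)\le N\mathcal E/2$. These three bounds prove the claim.

*Upper bound in (a).* Draw a public uniform unit vector $v$, and let $b=\operatorname{sign}\langle v,z\rangle$. Set

$$A=\sqrt{\mathcal E/2},\qquad a=\min\Big\{\frac A{\sqrt R},\ \frac\epsilon{32\sqrt R},\ \frac{\epsilon A}{8\ln(10R)}\Big\},\qquad q=\frac1{2R}.$$

In each slot, with probability $q$, the user sends $\pm A$ with a fair sign and stays silent afterward. Otherwise it sends $ab$. Let $S_i=y_1+\dots+y_i$. The link stops at the first time $\sigma$ with $|aS_\sigma|>\epsilon/8$, or at time $R$. The energy never exceeds $Ra^2+A^2\le\mathcal E$.

Put $\alpha=(1-q)e^{-a^2/2}$ and $\beta=qe^{-A^2/2}$. The likelihood relative to silence is

$$\sum_{i<\sigma}\alpha^{i-1}e^{abS_{i-1}}\beta\cosh(Ay_i)+\alpha^{\sigma-1}e^{abS_{\sigma-1}}\big[\alpha e^{aby_\sigma}+\beta\cosh(Ay_\sigma)\big].$$

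Changing $b$ changes each factor $e^{abS_{i-1}}$, $i\le\sigma$, by a ratio of at most $e^{\epsilon/4}$. Since $a\le A/2$ and $A\le1/2$, it changes the bracket by a ratio of at most

$$\min\big\{e^{2a|y_\sigma|},\ 1+10Ra|y_\sigma|e^{-A|y_\sigma|/2}\big\}.$$

Use the first bound up to $y_0=2\ln(10R)/A$, and the second beyond $y_0$, where it decreases. The ratio is at most $e^{2ay_0}\le e^{\epsilon/2}$. So the link is $(\epsilon,0)$-DP.

With probability at least $1/2$ there is no burst. Independently, by Doob's inequality, all noise partial sums stay within $2\sqrt R$ with probability at least $3/4$. On both events, $|aS_i|\le Ra^2+2a\sqrt R\le\epsilon/8$ for all $i$, so all $R$ slots carry $ab$. Optional stopping and symmetry give

$$\mathbb E[S_\sigma\mid b]=bs\quad\text{with }s\ge3aR/8,\qquad\mathbb ES_\sigma^2\le(aR+A+\sqrt R)^2\le4R.$$

Thus $vS_\sigma/(s\,\mathbb E|U|)$ is unbiased for $z$ and has second moment at most $86d/(Ra^2)$. Lemma 2 completes the bound.

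*Part (b).* The user has one slot, so $|\ell|\le\epsilon$, and the past has the same law under both inputs. Given the past, let $\omega$ be the sum of the two expected input energies and $\Delta$ the difference of the two mean inputs. Then $\mathbb E\omega\le2\epsilon^2$.

We bound $D=\int(p-p')\ell\ge\mathrm{KL}(p\|p')$. Always $D\le2\epsilon^2$, and $\Pr[\omega>\epsilon^{3/2}]\le2\sqrt\epsilon$. It therefore suffices to show that $D=O(\epsilon^2/\ln(e/\epsilon))$ when $\omega\le\epsilon^{3/2}$.

Project the received vector on the direction of $\Delta$. At a point $t$, its density relative to $\varphi_1$ is $\mathbb Ee^{tX-X^2/2}$, where $X$ is the projected input. Taylor's theorem gives

$$\big|\mathbb Ee^{tX-X^2/2}-1-t\,\mathbb EX\big|\le\tfrac12e^{t^2/2}\,\mathbb EX^2.$$

Take $t^2=\ln(e/\epsilon)$. The remainders are then $O(\epsilon)$. The two relative densities are $O(1)$, so by privacy they differ by $O(\epsilon)$. Hence $\|\Delta\|=O(\epsilon/t)$.

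A second Taylor expansion shows that $p-p'$ is within $\omega$ in $L^1$ of $\langle\Delta,y\rangle\varphi_1(y)$. The total variation distance between $p$ and $\varphi_1$ is at most $\sqrt\omega$, and $(p-p')\ell\ge e^{-\epsilon}p\ell^2$. Consequently,

$$D\le\|\Delta\|\Big(\int\ell^2\varphi_1\Big)^{1/2}+\epsilon\omega\le\|\Delta\|\big(e^\epsilon D+\epsilon^2\sqrt\omega\big)^{1/2}+\epsilon\omega.$$

It follows that $D=O(\|\Delta\|^2+\epsilon^2\sqrt\omega+\epsilon\omega)=O(\epsilon^2/t^2)$, as required. ∎

## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *AISTATS*, 2017.

[2] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[3] Y. Koda, K. Yamamoto, T. Nishio, and M. Morikura, "Differentially private AirComp federated learning with power adaptation harnessing receiver noise," in *IEEE GLOBECOM*, 2020.

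[4] D. Liu and O. Simeone, "Privacy for free: Wireless federated learning via uncoded transmission with adaptive power control," *IEEE J. Sel. Areas Commun.*, vol. 39, 2021.

[5] M. Varasteh and P. Sharifi, "Privacy via modulation rotation and inter-symbol interference," arXiv:2601.12394, 2026.

[6] D. Q. Nguyen and T. Kim, "Time-varying noise perturbation and power control for differential-privacy-preserving wireless federated learning," in *Asilomar Conf. Signals, Systems, and Computers*, 2023.

[7] J. Duchi, M. Jordan, and M. Wainwright, "Minimax optimal procedures for locally private estimation," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

[8] W.-N. Chen, P. Kairouz, and A. Özgür, "Breaking the communication-privacy-accuracy trilemma," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[9] J. Duchi and R. Rogers, "Lower bounds for locally private estimation via communication complexity," in *COLT*, 2019.

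[10] L. P. Barnes, W.-N. Chen, and A. Özgür, "Fisher information under local differential privacy," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

[11] A. Bhowmick, J. Duchi, J. Freudiger, G. Kapoor, and R. Rogers, "Protection against reconstruction and its applications in private federated learning," arXiv:1812.00984, 2018.

[12] H. Asi, V. Feldman, and K. Talwar, "Optimal algorithms for mean estimation under local differential privacy," in *ICML*, 2022.

[13] B. Isik, W.-N. Chen, A. Özgür, T. Weissman, and A. No, "Exact optimality of communication-privacy-utility tradeoffs in distributed mean estimation," in *NeurIPS*, 2023.

[14] Y. Liu, W.-N. Chen, A. Özgür, and C. T. Li, "Universal exact compression of differentially private mechanisms," arXiv:2405.20782, 2024.

[15] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems: Filtering and Control*. Springer, 1985.

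[16] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 49, 2013.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Minimum energy to send $k$ bits through the Gaussian channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[18] L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer, "Lossy compression with Gaussian diffusion," arXiv:2206.08889, 2022.

[19] R. Rogers, A. Roth, J. Ullman, and S. Vadhan, "Privacy odometers and filters: Pay-as-you-go composition," in *NeurIPS*, 2016.

[20] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," in *IEEE ISIT*, 2021.

[21] S. Kato and P. McCullagh, "Some properties of a Cauchy family on the sphere derived from the Möbius transformations," *Bernoulli*, vol. 26, 2020.

[22] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

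[23] B. Balle and Y.-X. Wang, "Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising," in *ICML*, 2018.

[24] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[25] A. N. Kolmogorov, "On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval," *Amer. Math. Soc. Transl.*, no. 4, 1949.

[26] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
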